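\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\BD}{\mathrm{BD}}
\newcommand{\BR}{\mathrm{BR}}

\title{Comparison of Extensive Game Structures by the Backward Dominance Procedure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The backward dominance procedure (BD) can give different predictions in behaviorally equivalent game structures. For finite structures with perfect recall and no chance moves, we determine when one gives weakly sharper predictions than another for all payoffs, where payoffs may depend on the players' private types. This holds if and only if every chain of information sets in the second structure is covered by a chain in the first. The condition can be tested in polynomial time, and it yields a complete invariant for BD. If players update by Bayes' rule between their own information sets, only chains with two terms matter, with or without types. For BD under complete information we give exact criteria in two cases: the first structure has no Coalescing opportunity, or both are timeable and every simultaneous move in the second is its player's last. In the latter case the comparison is coNP-complete. Finally, among equivalent structures with unambiguously ordered information sets there need not be a best one, and it is NP-hard to decide whether one of them eliminates a given strategy.
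\end{abstract}

\section{Introduction}

A player who reasons by backward induction relies on the rationality of present and future moves, and draws no such conclusion about past ones. Under imperfect information, this makes the order of two moves matter even when neither mover observes the other. Game trees with the same reduced normal form can therefore lead to different predictions. Perea \cite{pe14} observed this for common belief in future rationality and for the \emph{backward dominance procedure} (BD), which computes its implications.

Liu \cite{liu} calls a transformation \emph{monotonic} when it preserves every elimination made by BD. She gives a sufficient condition, notes that it is not necessary, and leaves the search for weaker conditions open. She also sets aside the problem of describing the structures that give the same predictions. We study both problems for arbitrary pairs of behaviorally equivalent structures. Throughout, structures are finite and have perfect recall and no chance moves.

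An example shows what is involved. Player 1 chooses Out or In at an information set $f$. After In, she chooses $T$ or $B$ at $h$, and player 2 chooses $L$, $C$ or $R$ at $g$. In the structure $G$ the last two moves are simultaneous. In $G'$ player 2 moves first, unobserved. Player 2 loses one unit if he plays $R$, or if he plays $C$ against $T$. Player 1 loses one unit if she plays $B$ against $L$ or $C$. In $G$, BD eliminates $R$, then $B$, then $C$. In $G'$ it still eliminates $R$ and $B$. But $B$ now fails only at $f$, which lies in player 2's past, so $C$ survives. Each of the two inferences is available in $G'$. What is lost is the possibility of joining them.

Our first result says that the loss of such a sequence of inferences is the only obstacle to monotonicity. A \emph{chain} is a sequence of information sets, each weakly following the previous one and belonging to a different player from it. It is \emph{covered} by a chain of the other structure when the latter offers, term by term, at least the same choices. Theorem \ref{t:main} shows that the passage from $G$ to $G'$ is monotonic for all payoffs, allowing private payoff types, if and only if every chain of $G$ is covered in $G'$. The same condition characterizes inclusion of outcomes. No assumption on the ordering of information sets is needed, and the test takes polynomial time.

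Our second result concerns backwards rationalizability, in the version where each player holds beliefs at her own information sets and updates them by Bayes' rule. Theorem \ref{t:bayes} shows that the exact condition is then the covering of chains with two terms, with or without types. So the two concepts have different invariances. Backwards rationalizability never distinguishes the two structures in the example.

For BD without types, the criterion of Theorem \ref{t:main} remains exact when $G'$ has no Coalescing opportunity. In general it does not, because a chain may return to an information set more often than there are strategies to eliminate. Suppose that both structures are timeable and that every simultaneous move in $G$ is its player's last. Theorem \ref{t:complete} shows that monotonicity is then equivalent to covering the chains that visit each information set fewer times than it has actions. This settles the comparison of timeable trees without simultaneous moves, where types turn out to make no difference. With simultaneous last moves the comparison is coNP-complete (Theorem \ref{t:conp}).

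Theorem \ref{t:core} extracts from each structure a directed graph, its \emph{core}. Two behaviorally equivalent structures give the same BD predictions for all payoffs and types if and only if their cores are equal. We also find that Coalescing never sharpens BD. Finally, Theorem \ref{t:best} shows that there need not be a best structure among the equivalent ones with unambiguous orderings, and that it is NP-hard to decide whether one of them eliminates a given strategy.

\subsection{The literature on invariance and backward induction}

Thompson \cite{th52} and Elmes and Reny \cite{er94} characterize equality of reduced normal forms by elementary transformations, which Kohlberg and Mertens \cite{km86} regard as strategically irrelevant. Battigalli et al.\ \cite{blm20} show that Coalescing and Interchange/Simultanizing generate behavioral equivalence. Our results order the members of each such equivalence class.

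BD is due to Perea \cite{pe14}. Backwards rationalizability is due to Penta, who formulates it with payoff types; see Penta \cite{pe15}, Catonini and Penta \cite{cp24}, and Perea \cite{pe14}. The closest work is Liu \cite{liu}. She shows that her complete immediate compactifications preserve weak following and are monotonic. Such a transformation maps each chain to one that covers it, so it falls under the sufficiency part of Theorem \ref{t:main}.

Some of our tools have familiar antecedents. Comparing two structures over all payoffs follows Blackwell \cite{bl53}, and covering is a simulation relation in the sense of Milner \cite{mi71}. Mailath et al.\ \cite{mss93} read information sets off the normal form; our Lemma \ref{l:dec} does something similar using the graph decomposition of Corneil et al.\ \cite{cls81}. The types in the proof of Theorem \ref{t:main} form a contagion sequence of the kind used by Rubinstein \cite{ru89}.

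\smallskip
Section \ref{s:pre} contains the definitions. Section \ref{s:char} characterizes monotonicity, and Section \ref{s:ci} treats complete information. Section \ref{s:core} gives the complete invariant. Section \ref{s:dis} discusses the choice of a structure and the limits of the results.

\section{Preliminaries}\label{s:pre}

\subsection{Extensive game structures}

We use the framework of \cite{blm20,liu}. A \emph{structure} $G$ is a finite tree of histories with a finite set of players, perfect recall, and no chance moves. Several players may move independently at the same history, and every active player has at least two actions. Let $Z$ be the set of terminal histories, also called \emph{plays}. Let $\mathbf H_i$ be the set of information sets of player $i$, and $F(h)$ the set of actions at an information set $h$. We write $Z(h)$ for the set of plays through $h$, and $Z(ha)$ for those that take action $a$ there.

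We write $h<g$ iff some history in $h$ is a proper prefix of some history in $g$, and $h\sim g$ iff $h$ and $g$ share a history; in the latter case they are \emph{simultaneous}. We say that $g$ \emph{weakly follows} $h$, written $h\lesssim g$, iff $h<g$ or $h\sim g$. The structure has an \emph{unambiguous ordering} (UO) iff $h<g$ and $g<h$ never both hold. It is \emph{timeable} iff there is a real function $T$ with $T(h)<T(g)$ whenever $h<g$, and $T(h)=T(g)$ whenever $h\sim g$ (cf.\ Jakobsen et al.\ \cite{jsc16}). Von Neumann structures are timeable, and timeable structures satisfy UO. Neither property is assumed unless stated.

A \emph{strategy} is a plan of action: it specifies an action at exactly those information sets of the player that her own earlier actions do not preclude. Let $S_i$ be the set of strategies and $\zeta:\prod_iS_i\to Z$ the outcome map. Structures $G$ and $G'$ are \emph{behaviorally equivalent} iff their triples $((S_i)_i,Z,\zeta)$ agree up to relabeling. We fix one relabeling and identify the triples. Primes mark objects of $G'$.

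For $h\in\mathbf H_i$, let $S_i(h)$ and $S_{-i}(h)$ be the projections of $\zeta^{-1}(Z(h))$. Their elements \emph{reach} $h$. By perfect recall, $(\mathbf H_i,<)$ is a forest and the following hold.
\begin{enumerate}[label=(P\arabic*)]
\item $\zeta^{-1}(Z(h))=S_i(h)\times S_{-i}(h)$. Given $s_{-i}\in S_{-i}(h)$, the history at which play enters $h$ is the same for all $s_i\in S_i(h)$.
\item If $h$ and $f$ belong to the same player and $h\lesssim f\lesssim g$, then $h\lesssim g$.
\end{enumerate}

\subsection{Decisions and menus}

Let $g,h\in\mathbf H_i$. We say that $h$ \emph{continues} $g$ iff $Z(h)=Z(ga)$ for some $a\in F(g)$. This is a \emph{Coalescing opportunity}: between $g$ and $h$ the player learns nothing except her own action. An information set is \emph{leading} iff it continues no other. A \emph{decision} $c$ consists of a leading information set together with all those obtained from it by repeated continuation. The decisions of a player again form a forest.

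The \emph{options} of $c$ are the sets $Z(ha)$, with $h$ in $c$ and $a\in F(h)$, that are not of the form $Z(f)$ for an $f$ continuing $h$. They partition the set $Z(c)$ of plays through $c$. The \emph{menu} $M(h)$ of $h$ is the set of options of $c$ contained in $Z(h)$. Each menu has at least two elements, and two menus of $c$ are nested or disjoint. In the introductory example, player 1 has one decision, with menus $\{\text{Out},T,B\}$ and $\{T,B\}$.

Two further facts follow from (P1).
\begin{enumerate}[label=(P\arabic*),start=3]
\item All $h$ in a decision $c$ of player $i$ have the same set $S_{-i}(h)=:S_{-i}(c)$. A strategy $s_i$ reaching $c$ \emph{selects} one option of $c$, which contains $\zeta(s_i,s_{-i})$ for every $s_{-i}\in S_{-i}(c)$. It reaches $h$ if and only if this option is in $M(h)$.
\item If $c^-$ is the decision of $i$ immediately before $c$, then $S_{-i}(c)\subsetneq S_{-i}(c^-)$.
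\end{enumerate}
The inclusion in (P4) is strict because $Z(c)$ is a proper subset of the option of $c^-$ that leads to $c$.

\begin{lemma}\label{l:dec}
\textbf{(Invariance of decisions)} In behaviorally equivalent structures, each player has the same sets $Z(c)$, with the same options and the same order.
\end{lemma}

\begin{proof}
Fix $i$. Join two plays by an edge iff no strategy of $i$ is consistent with both. This graph depends only on $\zeta$. In terms of the tree, two plays are joined exactly when they take different actions at some information set of $i$.

Let $W$ be $Z$ or an option of $i$. Let $c_1,\dots,c_m$ be the first decisions of $i$, or the first ones after that option, respectively. Each $Z(c_l)$ is connected, since any two plays in different options of $c_l$ are joined. No edge within $W$ leaves $Z(c_l)$, and the other plays in $W$ are isolated. So the $Z(c_l)$ are the components of $W$ with more than one element.

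If $W$ is an option, no $Z(c_l)$ equals $W$. Hence $W$ is a singleton or is disconnected, and so it is connected in the complementary graph. It follows that the options of a decision $c$ are the components of the complementary graph on $Z(c)$. Alternating these two operations, starting from $Z$, recovers all decisions and options in their order.
\end{proof}

We therefore identify the decisions of equivalent structures. For information sets $h$ and $h'$, in the same structure or in equivalent ones, we write $h\sqsubseteq h'$ iff they belong to the same decision and $M(h)\subseteq M(h')$. Then $S_i(h)\subseteq S_i(h')$ and $S_{-i}(h)=S_{-i}(h')$. Within one structure, $h\sqsubseteq h'$ implies $h'\lesssim h$.

\subsection{Backward dominance procedure}

An \emph{environment} specifies for each player a finite nonempty set $\Theta_i$ of types and a payoff function $v_i:\prod_j\Theta_j\times Z\to\mathbb R$. Each player knows her own type, and beliefs about types are unrestricted, as in \cite{pe15}. The environment has \emph{complete information} iff each $\Theta_i$ is a singleton. This is the case considered in \cite{liu,pe14}.

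Let $X_i=\Theta_i\times S_i$, $X_i(h)=\Theta_i\times S_i(h)$ and $X_{-i}(h)=\Theta_{-i}\times S_{-i}(h)$. A pair $(\theta_i,s_i)\in X_i(h)$ is \emph{optimal at $h$} against $\mu\in\Delta(X_{-i}(h))$ iff $s_i$ maximizes the expected payoff of type $\theta_i$ over $S_i(h)$. For $h\in\mathbf H_i$, set $E^0(h)=\emptyset$ and
\begin{align*}
Y^n(h)&=\{x_{-i}\in X_{-i}(h): x_j\notin E^n(g)\text{ for all }j\ne i\text{ and }g\in\mathbf H_j\text{ with }h\lesssim g\},\\
E^{n+1}(h)&=\{x_i\in X_i(h): x_i\text{ is not optimal at $h$ against any }\mu\in\Delta(Y^n(h))\}.
\end{align*}
The sets $E^n(h)$ increase to a limit $E(h)$, and the sets $Y^n(h)$ decrease to a limit $Y(h)$. Elements of $E(h)$ \emph{fail} at $h$. Let $\BD_i(G)$ be the set of pairs in $X_i$ that fail nowhere. A \emph{BD outcome} is a pair $(\theta,\zeta(s))$ with $(\theta_i,s_i)\in\BD_i(G)$ for all $i$.

When $Y^n(h)\neq\emptyset$, failing in round $n+1$ means being strictly dominated on $Y^n(h)$ by a mixture over $S_i(h)$ (Pearce \cite{pe84}, Lemma 3). In \cite{liu,pe14} the procedure is written as a reduction of decision problems, and our formulation fixes two conventions for that reduction. A strategy that fails at $g$ is removed from all profiles at each $h\lesssim g$. Also, a strategy is tested at $g$ in every round, even if it has already failed at a later information set. Both are needed for $Y(h)$ to express belief in the opponents' rationality at all information sets weakly following $h$.

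To prove survival we use families $R$ of sets $R(h)\subseteq X_i(h)$. A profile $x_{-i}\in X_{-i}(h)$ \emph{conforms} to $R$ at $h$ iff $x_j\in R(g)$ whenever $j\ne i$, $g\in\mathbf H_j$, $h\lesssim g$ and $x_j\in X_j(g)$. The family is \emph{self-justifying} iff, for every $h$, each element of $R(h)$ is optimal at $h$ against some profile that conforms at $h$.

\begin{lemma}\label{l:self}
\textbf{(Self-justifying families survive)} If $R$ is self-justifying, then $R(h)\cap E(h)=\emptyset$ for all $h$.
\end{lemma}

\begin{proof}
If $R(g)\cap E^n(g)=\emptyset$ for all $g$, then every profile conforming at $h$ lies in $Y^n(h)$. Hence $R(h)\cap E^{n+1}(h)=\emptyset$.
\end{proof}

\section{Characterizing Monotonicity by Chains}\label{s:char}

From now on, $G$ and $G'$ are behaviorally equivalent.

\subsection{Characterization}

\begin{definition}
\textbf{(Chains and covering)} A \emph{chain} is a sequence $h_0\lesssim h_1\lesssim\dots\lesssim h_k$ of information sets in which consecutive terms belong to different players. Terms may recur. A chain of $G$ is \emph{covered} in $G'$ iff $G'$ has a chain $g'_0,\dots,g'_k$ with $h_t\sqsubseteq g'_t$ for all $t$.
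\end{definition}

\begin{theorem}\label{t:main}
\textbf{(Covering characterizes monotonicity)} For behaviorally equivalent structures $G$ and $G'$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item In every environment, $\BD_i(G')\subseteq\BD_i(G)$ for all $i$.
\item In every environment, each BD outcome of $G'$ is a BD outcome of $G$.
\item Every chain of $G$ is covered in $G'$.
\end{enumerate}
Given the two trees and the identification of their plays, (c) can be tested in polynomial time.
\end{theorem}

In the introductory example, $(g,h)$ is covered by $(g,h)$, and $(h,g)$ is covered by $(f,g)$. The chain $(g,h,g)$ is not covered.

We prepare the proof with three lemmas. For a chain $h_0,\dots,h_k$ of $G$, let $i_t$ and $c_t$ denote the player and the decision of $h_t$.

Let $h'$ be an information set of $G'$ and $d$ a decision of another player. Take the maximal menus among the information sets of $d$ that weakly follow $h'$, and add each remaining option of $d$ as a singleton. This partitions the options of $d$ into the \emph{cells of $d$ at $h'$}.

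The \emph{greedy match} of a chain is built as follows. Let $h'_0$ be the leading information set of $c_0$ in $G'$. If $M(h_t)$ lies in one cell of $c_t$ at $h'_{t-1}$, that cell is not a singleton, and we let $h'_t$ be the information set that has it as its menu. Otherwise the match \emph{breaks} at $t$.

\begin{lemma}\label{l:greedy}
\textbf{(Greedy matching)} A chain is covered if and only if its greedy match does not break.
\end{lemma}

\begin{proof}
An unbroken match covers the chain. Conversely, let $(g'_t)$ cover it. We show $g'_t\sqsubseteq h'_t$ by induction, the case $t=0$ being clear. If $g'_t\sqsubseteq h'_t$, then $h'_t\lesssim g'_{t+1}$ by (P2). So $M(g'_{t+1})$, and with it $M(h_{t+1})$, lies in one cell at $h'_t$.
\end{proof}

\begin{lemma}\label{l:trace}
\textbf{(Tracing an elimination)} Suppose $\BD_i(G')\not\subseteq\BD_i(G)$ for some $i$. Then there are an uncovered chain $h_0,\dots,h_k$ of $G$ and pairs $x^t\in E(h_t)$ such that the round in which $x^t$ first fails at $h_t$ is strictly decreasing in $t$.
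\end{lemma}

\begin{proof}
Take $x^0$ that survives in $G'$ and fails at some $h_0$ in $G$. We build the chain together with its greedy match, keeping $x^t\in E(h_t)\setminus E'(h'_t)$.

The pair $x^t$ is optimal at $h'_t$ against some $\mu\in\Delta(Y'(h'_t))$. Since $h_t\sqsubseteq h'_t$, it is also optimal at $h_t$ against $\mu$. If it first fails at $h_t$ in round $n$, then $\mu$ is not concentrated on $Y^{n-1}(h_t)$. So some profile in $Y'(h'_t)$ has a component $x^{t+1}\in E^{n-1}(h_{t+1})$, where $h_{t+1}\gtrsim h_t$ belongs to another player.

If the match breaks at $t+1$, we stop. Otherwise $h'_t\lesssim h'_{t+1}$, and the definition of $Y'(h'_t)$ gives $x^{t+1}\notin E'(h'_{t+1})$. The rounds decrease, so the match eventually breaks.
\end{proof}

A chain is \emph{critical} iff it is uncovered and all its proper segments of consecutive terms are covered. Every uncovered chain has a critical segment. A critical chain $h_0,\dots,h_k$ has $k\ge1$, and its greedy match breaks exactly at $k$.

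\begin{lemma}\label{l:crit}
\textbf{(Critical chains)} Let $h_0,\dots,h_k$ be critical, $t<k$ and $i=i_t$.
\begin{enumerate}[label=(\roman*)]
\item The leading information set of $c_{t+1}$ in $G'$ does not weakly follow $h'_t$.
\item Let $s_{-i}\in S_{-i}(c_t)$ and let $o$ be an option of $c_{t+1}$. If $\zeta(s_i,s_{-i})\in o$ for one $s_i\in S_i(h'_t)$, then this holds for all of them. In that case we say that $s_{-i}$ \emph{forces} $o$.
\item Each $o\in M(h_{t+1})$ is forced by some $s_{-i}\in S_{-i}(c_t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Otherwise $h'_{t+1}$ exists and is leading. From there on the match coincides with that of the segment $h_{t+1},\dots,h_k$, which does not break.

(ii) In $G'$ the given play passes through $h'_t$ and through $c_{t+1}$. By (i) it enters $c_{t+1}$ strictly before $h'_t$. By (P1) that part of the play is the same for all $s_i\in S_i(h'_t)$. The option taken at $c_{t+1}$ is the one selected by $s_{i_{t+1}}$.

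(iii) In $G$, some history in $h_{t+1}$ has a prefix in $h_t$. Take a profile that leads to this history and selects $o$. Its $i$-component is in $S_i(h_t)\subseteq S_i(h'_t)$, so (ii) applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Lemma \ref{l:trace} gives (c) $\Rightarrow$ (a), and (a) $\Rightarrow$ (b) is immediate.

To prove (b) $\Rightarrow$ (c), let $h_0,\dots,h_k$ be a critical chain. Put $N_t=M(h'_t)$ for $t<k$. Let $N_k$ be a cell of $c_k$ at $h'_{k-1}$ that meets $M(h_k)$; it does not contain $M(h_k)$. Choose $b_t\in M(h_t)\cap N_t$ for every $t$. Let $\Theta_i=\{*\}\cup\{t:i_t=i\}$. All payoffs are zero, with two exceptions:
\begin{itemize}
\item type $k$ gets $-1$ if the play lies in an option belonging to $N_k$;
\item type $t<k$ gets $-1$ if the play lies in $b_t$, unless it also lies in $b_{t+1}$ and player $i_{t+1}$ has type $t+1$.
\end{itemize}

In $G$, every pair $(t,s)$ in which $s$ selects $b_t$ fails at $h_t$. For $t=k$, it gets $-1$, while an option in $M(h_k)\setminus N_k$ gives $0$. Suppose the claim holds for $t+1$. Then $(t,s)$ gets $-1$ against every profile in $Y(h_t)$, while any other option in $M(h_t)$ gives $0$.

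In $G'$, define $R(g)$ for $g\in\mathbf H'_i$ as follows. It contains all pairs $(*,s)\in X_i(g)$. It also contains all pairs $(t,s)\in X_i(g)$ in which $s$ selects $b_t$, except when $g$ belongs to $c_t$ and $M(g)\not\subseteq N_t$. We check that $R$ is self-justifying. Call a profile in $X_{-i}(g)$ \emph{neutral} iff all its types are $*$. Neutral profiles conform, and type $*$ is always indifferent. For $(t,s)\in R(g)$ there are three cases.

Case 1. The decision of $g$ precedes $c_t$. By (P4) some neutral profile reaches $g$ but not $c_t$. Against it, $s$ gets the maximal payoff $0$.

Case 2. The decision of $g$ follows $c_t$ or is not ordered with it, or else $t=k$ and $g$ belongs to $c_k$. Against a neutral profile, the payoff of type $t$ is constant on $S_i(g)$.

Case 3. We have $t<k$ and $g\sqsubseteq h'_t$. By Lemma \ref{l:crit}, choose $s_{-i}$ forcing $b_{t+1}$. Give type $t+1$ to $j=i_{t+1}$ and type $*$ to the other opponents. Then $(t,s)$ gets $0$. To see that this profile conforms, let $f\gtrsim g$ be an information set of $c_{t+1}$ reached by $s_j$. By (P2), $f\gtrsim h'_t$. So $M(f)$ lies in the cell containing $b_{t+1}$, which is $N_{t+1}$, and $(t+1,s_j)\in R(f)$. Outside $c_{t+1}$ there is nothing to check.

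The menu $N_0$ contains all options of $c_0$. By Lemma \ref{l:self}, every pair $(0,s)$ in which $s$ selects $b_0$ survives in $G'$, and so does every pair of type $*$. Hence $G'$ has a BD outcome in which player $i_0$ has type $0$ and the play lies in $b_0$. The structure $G$ has no such outcome, so (b) fails.

Finally, decisions, menus and cells can be computed from the trees in polynomial time. The next step of a greedy match depends only on $h'_t$ and $h_{t+1}$. So whether some match breaks is a reachability question in a graph whose vertices are the pairs $(h,h')$.
\end{proof}

\subsection{Bayesian updating}

A \emph{belief system} $\mu_i$ assigns a belief $\mu_i(h)\in\Delta(X_{-i}(h))$ to each $h\in\mathbf H_i$. It is \emph{Bayesian} iff $\mu_i(g)=\mu_i(h)(\,\cdot\mid X_{-i}(g))$ whenever $h<g$ are in $\mathbf H_i$ and the conditioning event has positive probability. A Bayesian system is constant on each decision. By Lemma \ref{l:dec}, the set $B_i^0$ of Bayesian systems is the same for $G$ and $G'$.

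Let $B_i^{n+1}$ consist of the $\mu_i\in B_i^0$ with the following property. For every $h\in\mathbf H_i$, every $x_{-i}$ in the support of $\mu_i(h)$ and every $j\ne i$, there is $\mu_j\in B_j^n$ such that $x_j$ is optimal against $\mu_j(g)$ at each $g\in\mathbf H_j$ that it reaches and that weakly follows $h$. A pair $x_i$ is \emph{backwards rationalizable} iff, for each $n$, some system in $B_i^n$ makes it optimal at all information sets of $i$ that it reaches. We write $\BR_i(G)$ for the set of these pairs and define outcomes as before.

This recursion expresses common belief in future rationality and in Bayesian updating. Beliefs are held at a player's own information sets, as in \cite{pe14}; the formulation in \cite{cp24,pe15} also gives beliefs to inactive players. By induction, $\mu_i(h)$ is concentrated on $Y^n(h)$ whenever $\mu_i\in B_i^n$. Hence $\BR_i(G)\subseteq\BD_i(G)$.

\begin{theorem}\label{t:bayes}
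\textbf{(Monotonicity with Bayesian updating)} For behaviorally equivalent structures $G$ and $G'$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item In every environment, $\BR_i(G')\subseteq\BR_i(G)$ for all $i$.
\item For all complete-information payoffs, each backwards rationalizable outcome of $G'$ is one of $G$.
\item For all complete-information payoffs, each backwards rationalizable outcome of $G'$ is a BD outcome of $G$.
\item Every chain of $G$ with two terms is covered in $G'$.
\end{enumerate}
\end{theorem}

\begin{proof}
The implications (a) $\Rightarrow$ (b) $\Rightarrow$ (c) are clear.

(d) $\Rightarrow$ (a). We show $B_i'^{\,n}\subseteq B_i^n$ by induction. Let $\mu_i\in B_i'^{\,n+1}$ and $h\in\mathbf H_i$. Let $h'$ be the leading information set of the same decision in $G'$, so that $\mu_i(h)=\mu_i(h')$. Let $x_j$ be a component of a profile in the support. Some $\mu_j\in B_j'^{\,n}\subseteq B_j^n$ makes it optimal at all $g'\gtrsim h'$ in $\mathbf H'_j$ that it reaches. By (d) and Lemma \ref{l:greedy}, each $g\gtrsim h$ in $\mathbf H_j$ satisfies $g\sqsubseteq g'$ for some $g'\gtrsim h'$. If $x_j$ reaches $g$, it is optimal at $g'$ and hence at $g$. Thus $\mu_i\in B_i^{n+1}$. Optimality at all reached information sets is equivalent to optimality at the reached leading ones, which is the same condition in both structures. This gives (a).

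(c) $\Rightarrow$ (d). Let $(h,g)$ be an uncovered chain; it is critical. Let $h$ belong to decision $c$ of player $i$, and $g$ to decision $d$ of player $j$. Let $h'$ be the leading information set of $c$ in $G'$. If $c$ has an immediate predecessor $c^-$, fix $r_{-i}\in S_{-i}(c^-)\setminus S_{-i}(c)$. At least two cells of $d$ at $h'$ meet $M(g)$. Choose one of them, $N$, from which $r_j$ (if defined) selects no option. Take $b_0\in M(h)$, $b_1\in N\cap M(g)$, and a profile $s^*_{-i}$ forcing $b_1$.

Player $j$ gets $-1$ on the options in $N$, and player $i$ gets $-1$ on $b_0\setminus b_1$. All other payoffs are zero. In $G$, strategies selecting $b_1$ fail at $g$, so strategies selecting $b_0$ fail at $h$. No BD outcome of $G$ lies in $b_0$.

We now construct belief systems in $G'$. Call a strategy of $j$, or a profile containing it, \emph{costly} iff it selects an option in $N$. For each player $l$, order $S_{-l}$ linearly, and let her belief at $e\in\mathbf H'_l$ be the point mass on the first element of $S_{-l}(e)$. Such a system is Bayesian. The orders are chosen as follows.
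\begin{itemize}
\item For $l=j$, the first profile reaches the decision immediately before $d$, if there is one, and does not reach $d$.
\item For $l\ne j$, the costly profiles come last. For $l=i$, moreover, $r_{-i}$ comes first if it is defined.
\end{itemize}
We make one change: player $i$ believes $s^*_{-i}$ at $c$ and at all her later decisions that $s^*_{-i}$ reaches. Her system remains Bayesian, because her belief before $c$ is $r_{-i}$, which does not reach $c$.

With these beliefs, every player other than $j$ is indifferent at all her information sets. For $i$, the payoff is $0$ at $c$, before $c$, and at decisions not ordered with $c$. At decisions after $c$ it is constant by Lemma \ref{l:crit}(ii). Likewise, $j$ is indifferent outside $d$. At an information set $f$ of $d$, a strategy reaching $f$ is optimal unless it is costly and $M(f)\not\subseteq N$.

It remains to check the following. If $l\ne j$ believes a costly profile at $e$, and its $j$-component reaches an information set $f\gtrsim e$ of $d$, then $M(f)\subseteq N$. Where the belief was changed to $s^*_{-i}$, (P2) gives $f\gtrsim h'$, so $M(f)$ lies in the cell $N$. Elsewhere, all profiles in $S_{-l}(e)$ must be costly. Since $f\gtrsim e$, every option in $M(f)$ is compatible with reaching $e$, and again $M(f)\subseteq N$.

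By induction, these systems belong to $B_l'^{\,n}$ for all $n$. So every profile that is not costly is backwards rationalizable in $G'$. Let $i$ select $b_0$, and let her opponents force an option in $M(g)\setminus N$. The resulting outcome lies in $b_0$, so (c) fails.
\end{proof}

\section{Monotonicity under Complete Information}\label{s:ci}

The passage from $G$ to $G'$ is \emph{monotonic under complete information} iff $\BD_i(G')\subseteq\BD_i(G)$ for all $i$ and all complete-information payoffs. Theorem \ref{t:bayes} already settles one case, without any ordering assumption.

\begin{corollary}\label{c:coal}
\textbf{(Coalesced structures)} If $G'$ has no Coalescing opportunity, Theorem \ref{t:main} remains true when (a) and (b) are restricted to complete information.
\end{corollary}

\begin{proof}
All information sets of $G'$ are leading. By Lemma \ref{l:crit}(i), the match of a critical chain breaks at $1$, so the chain has two terms. If such a chain exists, Theorem \ref{t:bayes}(c) fails. The outcome witnessing this is a BD outcome of $G'$ and not of $G$.
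\end{proof}

\subsection{Chains with bounded repetition}

A \emph{continuation from} $h\in\mathbf H_i$ is the restriction of a strategy in $S_i(h)$ to $h$ and the later information sets of $i$. Let $p(h)$ be the number of continuations from $h$. Then $p(h)\ge|F(h)|$, with equality when $h$ is a \emph{last move}, that is, when no information set of $i$ follows it.

\begin{theorem}\label{t:complete}
\textbf{(Monotonicity in timeable structures)} Let $G$ and $G'$ be behaviorally equivalent and timeable. Each of the following statements implies the next.
\begin{enumerate}[label=(\alph*)]
\item Every chain of $G$ in which each $h$ occurs fewer than $p(h)$ times is covered in $G'$.
\item The passage from $G$ to $G'$ is monotonic under complete information.
\item Every chain of $G$ in which each $h$ occurs fewer than $|F(h)|$ times is covered in $G'$.
\end{enumerate}
They are equivalent if every information set of $G$ that is simultaneous with another is a last move. If $G$ has no simultaneous moves, they are also equivalent to the conditions of Theorem \ref{t:main}.
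\end{theorem}

The bound matters. If player 2 has only two actions in the introductory example, the chain $(g,h,g)$ is no longer tested. The two structures then give the same BD predictions under complete information, although they differ in some environment with types.

We will use the following property of a structure with timing $T$.
\begin{enumerate}[label=(P\arabic*),start=5]
\item Replacing a continuation from $f$ changes no move made before time $T(f)$. In particular, it does not affect whether play reaches an information set $g$ with $T(g)\le T(f)$.
\end{enumerate}
We also need BD to be nonempty. This is a case of the existence result in \cite{pe14}, and we include a proof for our formulation.

\begin{lemma}\label{l:nonempty}
\textbf{(Nonemptiness)} In a timeable structure with complete information, $Y(h)\ne\emptyset$ for all $h$.
\end{lemma}

\begin{proof}
Suppose that all $Y^n(g)$ are nonempty, as they are for $n=0$. Call a continuation from $g\in\mathbf H_j$ \emph{good} iff strategies using it lie in no $E^{n+1}(f)$ with $g\lesssim f\in\mathbf H_j$. Good continuations exist, by induction from the last moves of $j$. Indeed, take $y\in Y^n(g)$ and a continuation optimal against $y$. At each later $f\in\mathbf H_j$ on the resulting play, it is still optimal against $y$, and $y\in Y^n(f)$ by (P2). At the first information sets of $j$ that it reaches off this play, substitute good continuations.

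Now fix a history in $h$. Let each opponent take the actions leading to it, and use good continuations from the first of her remaining information sets. The information sets passed before this history have times below $T(h)$, so none weakly follows $h$. The profile is therefore in $Y^{n+1}(h)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:complete}]
(a) $\Rightarrow$ (b). Suppose (b) fails, and take the chain of Lemma \ref{l:trace}. The round in which a strategy first fails at $h$ depends only on its continuation from $h$. So different occurrences of $h$ in the chain carry different continuations. By Lemma \ref{l:nonempty}, some continuation never fails at $h$. Hence $h$ occurs fewer than $p(h)$ times, and (a) fails.

(b) $\Rightarrow$ (c). Suppose (c) fails, and take a critical chain $h_0,\dots,h_k$ that respects the bound. We construct payoffs violating (b) in four steps.

\emph{Step 1: ranking the options.} The menu $M(h_k)$ is partitioned by the action taken at $h_k$, and also by the cells at $h'_{k-1}$. Each partition has at least two blocks, so some two options $a,b\in M(h_k)$ are separated by both.

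Choose a play $z$ as follows. If $c_0$ has an immediate predecessor among the decisions of $i_0$, take $z$ in the option leading to $c_0$ but outside $Z(c_0)$. Otherwise take any play. If $z$ passes through $h_k$, change the continuation from $h_k$ so that $z\in a$. By (P5) and $T(h_k)\ge T(h_0)$, this preserves the property just required. If $z$ does not pass through $h_k$, interchange $a$ and $b$ if necessary so that the option of $c_k$ containing $z$, if any, is outside the cell of $b$. Let $N_k$ be the cell of $b$, and put $N_t=M(h'_t)$ for $t<k$.

In each decision, give the options distinct ranks $w(o)=0,1,2,\dots$, with rank $0$ for any option containing $z$. In $c_k$, give $a$ (unless it contains $z$) and then $b$ the lowest ranks still available. Then $b$ is the lowest option in $N_k$, and $a$ is the only option in $M(h_k)$ below it.

For an information set $h$ of $G$ and each action at $h$, take the lowest option in $M(h)$ that follows this action. Call all but the lowest of these $|F(h)|$ options the \emph{losers} at $h$. A loser at $h$ is not lowest in $M(h)$, so it cannot be a loser at an earlier information set of the same decision. Thus different information sets have disjoint sets of losers. Moreover, $b$ is a loser at $h_k$. By the bound on repetitions, we can choose distinct options $b_0,\dots,b_k$, with $b_t$ a loser at $h_t$ and $b_k=b$.

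\emph{Step 2: payoffs, and elimination in $G$.} Each player pays the sum of the ranks of her options that contain the play. There is one exception: for $t<k$, the option $b_t$ is free if the play also lies in $b_{t+1}$.

Fix a decision $c$ of $i$ and $s_{-i}\in S_{-i}(c)$. By Lemma \ref{l:crit}(ii), her charges for decisions before $c$ are the same for all strategies reaching $c$. Her charges after $c$ are nonnegative, and they vanish if she selects rank $0$ throughout.

It follows by downward induction that every strategy selecting $b_t$ fails at $h_t$. Indeed, $b_t$ is not free against any profile in $Y(h_t)$. So it is strictly better to select the lowest option of $M(h_t)$ and rank $0$ afterwards.

\emph{Step 3: a self-justifying family in $G'$.} Let $g$ be an information set of $G'$ in decision $c$ of player $i$. Let $R(g)$ consist of the strategies in $S_i(g)$ that select rank $0$ at all decisions after $c$ that they reach, and that select at $c$ either
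\begin{enumerate}[label=(\Roman*)]
\item the lowest option of $M(g)$, or
\item an option $b_t$ with $t<k$ and $g\sqsubseteq h'_t$.
\end{enumerate}
The \emph{weight} of a profile $s_{-i}$ is the sum of the ranks of all options selected by its components.

For a strategy of kind (I), take $s_{-i}\in S_{-i}(c)$ of least weight. Let $f\gtrsim g$ be an information set of an opponent $j$ that $s_j$ reaches. By (P5), replacing the continuation from $f$ keeps the profile in $S_{-i}(c)$. By minimality, $s_j$ selects the lowest option of $M(f)$ and rank $0$ afterwards. So $s_{-i}$ conforms at $g$. The same argument applies in $G$: if $c_t=c$ with $t<k$, and $s_{i_{t+1}}$ reaches $h_{t+1}$, then it selects the lowest option of $M(h_{t+1})$. That option is not the loser $b_{t+1}$. So no charge at $c$ is waived, and our strategy is optimal at $g$ against $s_{-i}$.

For a strategy of kind (II), take $s_{-i}$ of least weight among the profiles forcing $b_{t+1}$. Then $b_t$ is free, so the strategy is optimal at $g$. To check conformity, let $f\gtrsim g$ be an information set of an opponent $j$ that $s_j$ reaches. By (P2), $f\gtrsim h'_t$. By Lemma \ref{l:crit}(i), the plays in question enter $c_{t+1}$ strictly before $h'_t$. So the leading information set of $c_{t+1}$ has an earlier time than $f$.

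If $f$ is not in $c_{t+1}$, a continuation from $f$ therefore involves no information set of $c_{t+1}$. By (P5), replacing it gives another profile that forces $b_{t+1}$. By minimality, $s_j$ is of kind (I) at $f$.

If $f$ is in $c_{t+1}$, then $b_{t+1}\in M(f)\subseteq N_{t+1}$. By (P5) and minimality, $s_j$ selects rank $0$ at the decisions after $c_{t+1}$. So at $f$ it is of kind (II) if $t+1<k$, and of kind (I) if $t+1=k$. Thus $R$ is self-justifying.

\emph{Step 4: a strategy that survives only in $G'$.} Let $s^*$ be the strategy of $i_0$ that selects $b_0$ at $c_0$ and rank $0$ elsewhere. This is possible because her options leading to $c_0$ contain $z$. Since $h'_0$ is leading, $s^*\in R(g)$ for each $g$ of hers that it reaches, except possibly in decisions before $c_0$.

At such a $g$, let all opponents select rank $0$ everywhere. This profile conforms. Together with $s^*$ it produces $z$, which does not pass through $c_0$ and costs nothing. So $s^*$ can be added to $R(g)$, and the family remains self-justifying. By Lemma \ref{l:self}, $s^*$ survives in $G'$. By Step 2 it fails in $G$, so (b) fails.

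For the last two assertions, note that time is nondecreasing along a chain. So an information set can recur only if it is simultaneous with another one. If all such information sets are last moves, (a) and (c) concern the same chains. If there are none, they concern all chains.
\end{proof}

\subsection{The complexity of the comparison}

Unless $\mathrm P=\mathrm{NP}$, no polynomial-time criterion characterizes monotonicity under complete information.

\begin{theorem}\label{t:conp}
\textbf{(The comparison is coNP-complete)} Consider behaviorally equivalent timeable structures $G,G'$, given as trees with their plays identified, such that every simultaneous move in $G$ is a last move. Deciding whether the passage from $G$ to $G'$ is monotonic under complete information is coNP-complete.
\end{theorem}

\begin{proof}
By Theorem \ref{t:complete}, a failure is certified by an uncovered chain that respects the bound in (c). It has at most $\sum_h|F(h)|$ terms and can be checked by Lemma \ref{l:greedy}.

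For hardness we reduce from Hamiltonian Path \cite{gj79}. Take a graph with $L\ge3$ vertices, none isolated. There is a player for each vertex, a player for each edge, and a selector. The selector moves first and picks an incident pair $(u,e)$. Players $u$ and $e$ then each choose a number in $\{1,\dots,L+1\}$ by successive binary moves. At level $\ell<L$ a player takes $\ell$ or goes on, and at level $L$ she takes $L$ or $L+1$. She knows only that she has been picked and which level she is at. Denote the information sets by $u^\ell$ and $e^\ell$.

In $G$, first $u$ goes through the levels below $L$, and then $e$ does. Those who reach level $L$ move last, simultaneously if both do. In $G'$ the order is $u^1,e^1,u^2,e^2,\dots,u^L,e^L$, skipping a player who has finished. The structures have polynomial size and satisfy the hypotheses.

The selector can occur only at the start of a chain. The rest of the chain alternates between incident vertices and edges. In $G$, a step from an edge to a vertex ends at level $L$, and the chain then stays at that level. The greedy match in $G'$ starts at level $1$. It keeps its level on each step from a vertex to an edge, and rises one level on each step from an edge to a vertex. So it breaks exactly when the chain has at least $L$ steps of the latter kind.

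All moves other than the selector's are binary, so a chain respecting the bound has no repetitions. If such a chain is uncovered, its part at level $L$ visits $L$ distinct vertices and gives a Hamiltonian path. Conversely, a Hamiltonian path $u_1,e_1,u_2,\dots,u_L$ gives the uncovered chain $e_1^1,u_1^L,e_1^L,u_2^L,\dots,u_L^L$, which has no repetitions. Hence the passage is monotonic under complete information if and only if there is no Hamiltonian path.
\end{proof}

\section{Structures with the Same Predictions}\label{s:core}

In a structure $G$, draw an arc from $h$ to an information set $g$ of another player iff $g$ weakly follows $h$ and has a maximal menu among the information sets of its decision that do so. The \emph{core} of $G$ is the part of this directed graph that can be reached from the leading information sets. We name each vertex by its player and its menu, so that cores of equivalent structures can be compared.

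\begin{theorem}\label{t:core}
\textbf{(The core is a complete invariant)} Two behaviorally equivalent structures have the same sets $\BD_i$ in every environment if and only if they have the same core. The equivalence also holds with complete-information environments alone in each of the following cases:
\begin{enumerate}[label=(\roman*)]
\item neither structure has a Coalescing opportunity;
\item both are timeable, and every information set simultaneous with another has at least three actions.
\end{enumerate}
\end{theorem}

\begin{proof}
Match a chain of $G$ greedily in $G$ itself. By Lemma \ref{l:greedy}, the result is a path in the core that covers the chain. If the cores are equal, this path is also a chain of $G'$. By symmetry and Theorem \ref{t:main}, the sets $\BD_i$ agree.

Suppose the cores differ. Their leading vertices agree by Lemma \ref{l:dec}. So there is a path $h_0,\dots,h_t$ from a leading vertex, common to both cores, such that $h_t$ has different sets of successors in the two. Take a shortest such path; it has no repetitions. Both sets of successors are antichains for $\sqsubseteq$. As they differ, one of them, say that in $G$, contains some $g$ that lies below no member of the other. The greedy match of $h_0,\dots,h_t,g$ in $G'$ follows the common path and then breaks. By Theorem \ref{t:main}, the sets $\BD_i$ differ in some environment.

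In case (i), Corollary \ref{c:coal} provides such an environment with complete information. In case (ii), only $g$ can recur in our chain, and it occurs at most twice. If it recurs, it is simultaneous with another information set and has at least three actions. So Theorem \ref{t:complete} applies.
\end{proof}

\begin{corollary}
\textbf{(Coalescing and the order of moves)}
\begin{enumerate}[label=(\roman*)]
\item Let $G'$ arise from $G$ by coalescing an information set $h$ into the one it continues. Then $\BD_i(G)\subseteq\BD_i(G')$ for all $i$ in every environment. Equality always holds if and only if $h$ is not in the core of $G$.
\item Let $G$ and $G'$ be behaviorally equivalent, timeable, and without Coalescing opportunities. If they have the same BD outcomes for all complete-information payoffs, they are isomorphic.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Coalescing removes $h$. It preserves the menus of the other information sets and their order along each play. So every chain of $G'$ is a chain of $G$, which gives the inclusion. If $h$ is not in the core, every path in the core of $G$ is a chain of $G'$, which gives the reverse inclusion. If $h$ is in the core, the cores differ.

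(ii) The information sets of both structures are the decisions. By Corollary \ref{c:coal}, applied in both directions, and by Lemma \ref{l:dec}, the relation $\lesssim$ is the same in both. In a timeable structure this relation determines the order of moves along each play, including which are simultaneous. So each play is the same sequence of action profiles in both structures.
\end{proof}

\section{Discussion}\label{s:dis}

\subsection{The choice of a structure}

Liu \cite{liu} finds that the result of repeated compactification depends on the order of the steps, and proposes one order as a benchmark. One might hope that a best structure appears once all equivalent structures satisfying UO are allowed. It need not.

\begin{theorem}\label{t:best}
\textbf{(No best structure)} There is a complete-information game with two strategies such that each is eliminated by BD in some equivalent timeable structure, but no equivalent structure satisfying UO eliminates both. Moreover, given a timeable complete-information game and a strategy, it is NP-hard to decide whether some equivalent structure satisfying UO eliminates that strategy. The same holds with timeability in place of UO.
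\end{theorem}

\begin{proof}
For a Boolean variable with literals $\lambda$ and $\bar\lambda$, form a \emph{block} of four players $q_\lambda,r_\lambda,q_{\bar\lambda},r_{\bar\lambda}$. For either literal $\lambda$, player $q_\lambda$ goes or stops, and stopping costs her $1$. Player $r_\lambda$ moves exactly when $q_\lambda$ goes, and plays safe or risky. Risky costs her $1$ unless $q_{\bar\lambda}$ stops. All other payoffs are zero, and each player knows only that she has to move.

By Lemma \ref{l:dec}, each of these players has one information set in every equivalent structure. We denote it by her name. Call $\lambda$ \emph{true} in a structure iff $r_\lambda\lesssim q_{\bar\lambda}$. Every history in $r_\lambda$ is preceded by one in $q_\lambda$, so a true $\lambda$ gives $q_\lambda<q_{\bar\lambda}$. Under UO, at most one of the two literals is true. The sequential order $q_\lambda,r_\lambda,q_{\bar\lambda},r_{\bar\lambda}$ is timeable and makes $\lambda$ true.

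Stopping always fails. So the risky strategy of $r_\lambda$ fails if $\lambda$ is true. On the other hand, consider the family consisting of go, safe, and the risky strategies of literals that are not true. It is self-justifying: if $\lambda$ is not true, the profile in which $q_{\bar\lambda}$ stops and the others go or play safe conforms at $r_\lambda$. A single block thus proves the first assertion.

For the second we reduce from 3-SAT \cite{gj79}. Take a formula with at least two clauses, each on three distinct variables. A tester first plays safe or risky. A selector, whose payoff is constant, then picks a clause. The blocks of its three variables are played in a fixed order of the variables. Again each player knows only that she has to move. Safe costs the tester nothing. Risky costs her $1$ unless $r_\lambda$ plays risky for all three literals of the selected clause. The tree is timeable and has size linear in the number of clauses.

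Given a satisfying assignment, order each block so that the assigned literal is true. This structure is timeable. Every clause contains a literal whose risky strategy fails at an information set following the tester's. So the tester's risky strategy fails.

If the formula is unsatisfiable, every equivalent structure satisfying UO has a clause with no true literal. Take the family above for all blocks, and add all strategies of the selector and of the tester. The tester's risky strategy is optimal against the profile in which that clause is selected, every $q$ goes, the three players $r_\lambda$ of its literals play risky, and the rest play safe. The family is self-justifying, so her risky strategy survives.
\end{proof}

\subsection{The scope of the characterizations}

Theorems \ref{t:main} and \ref{t:bayes} apply to every pair of behaviorally equivalent structures. For BD under complete information our answer is not exact in all cases. If a player moves again after a simultaneous move, Theorem \ref{t:complete} leaves a gap between the bounds $|F(h)|$ and $p(h)$. If a structure is not timeable and $G'$ has Coalescing opportunities, we have shown only that covering all chains is sufficient and that covering those with two terms is necessary.

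Our separating games use ties in payoffs, and we make no claim about comparisons restricted to generic payoffs. We also do not treat the addition of superfluous moves, which leads outside the behavioral equivalence class.

\end{document}
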